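# Monotonicity and Persistence without Expressibility of Preference

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula respects monotonicity if conjoining it to a premise never causes a conclusion to be lost. Engelfriet (1998) showed that, in a preferential logic able to express its own preference order, these are exactly the formulae that stay true in passing to more preferred models. He left open whether this equivalence holds for first-order predicate circumscription. We settle the question for every finite relational signature: it holds if and only if all symbols are unary. In every other signature, recognizing the sentences that respect monotonicity is at least as hard as second-order validity. We then show how the equivalence can be recovered. In both predicate and domain circumscription, with infinite structures allowed, it holds for every sentence that omits some non-minimized symbol of arity at least two. Under the same condition we determine the conclusions that can never be retracted. Finally, every preferential logic with classical connectives can be given new models and a new order, with the same entailment relation, for which the equivalence holds for all formulae.

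## 1. Introduction

In defeasible reasoning, new information may force us to withdraw earlier conclusions. Logics for such reasoning therefore give up the rule

$$\alpha \mathrel{|\!\sim} \beta \;\Rightarrow\; \alpha\wedge\varphi \mathrel{|\!\sim} \beta. \qquad (\mathit{Monotonicity})$$

The rule may still be sound for particular $\varphi$ or particular $\beta$, and a reasoner that knows these can avoid recomputation. Engelfriet (1998) studied them for the preferential logics of Shoham (1987). We begin with his notions.

**Definition 1 (Preferential logic)** *A preferential logic $(\mathcal L, Mod,\models,\preceq)$ has a set of formulae, a class of models, a satisfaction relation and a partial order on the models. We always assume that $\mathcal L$ has the Boolean connectives, with their classical meaning. A model of $\alpha$ is* minimal *if no strictly smaller model satisfies $\alpha$. We write $\alpha\models_\preceq\beta$ if every minimal model of $\alpha$ satisfies $\beta$. The logic is* smooth *if, for every $\alpha$, each model of $\alpha$ is equal to or above a minimal one.*

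**Definition 2 (Monotonicity and persistence)** *A formula $\varphi$* respects monotonicity *if $\alpha\models_\preceq\beta$ implies $\alpha\wedge\varphi\models_\preceq\beta$ for all $\alpha,\beta$. A formula $\beta$ is* conservative *if this implication holds for all $\alpha,\varphi$. A formula $\varphi$ is* downward persistent *if $m\models\varphi$ and $n\preceq m$ imply $n\models\varphi$, and* upward persistent *if $\neg\varphi$ is downward persistent.*

Downward persistent formulae always respect monotonicity (Engelfriet, 1998, Proposition 14). Engelfriet's main result, his Theorem 22, is the converse under *expressibility of preference*: for each model $m$ there must be a formula $\varphi^m$ whose models are exactly the $n\succeq m$. He applied this to two epistemic logics and to circumscription over finite structures. The hypothesis fails for circumscription over arbitrary structures. For domain circumscription he gave a counterexample to the converse, suggested by Herre. For predicate circumscription he left the question open, and we know of no later answer.

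We prove the following results.

- In any preferential logic, the hypothesis can be dropped if we may change the models and their order while keeping the entailment relation. Smoothness can be retained (Theorem 8).
- In predicate and domain circumscription with their usual semantics, the hypothesis can be replaced by the presence of one non-minimized symbol of arity at least two that does not occur in $\varphi$ (Theorem 10). In general, no number of unary symbols will do instead (Proposition 11).
- Without such a symbol the converse can fail for predicate circumscription. With a unary minimized predicate and one binary symbol, it fails for a sentence that does not even agree on finite structures with any downward persistent sentence (Theorem 13).
- For predicate circumscription in any finite relational signature with a non-unary symbol, second-order validity reduces to respecting monotonicity (Theorem 15). The converse holds for all sentences exactly when all symbols are unary (Corollary 16).

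Section 2 recalls circumscription. Section 3 proves these results, and Section 4 treats conservative sentences. Section 5 discusses consequences for theorem proving, and Section 6 lists the remaining questions.

## 2. Circumscription

We use the same two variants of circumscription (McCarthy, 1980) as Engelfriet. Throughout, $L$ is a finite signature of predicate symbols of positive arity. Equality is a logical symbol, and domains are non-empty. We call $L$ *monadic* if all its symbols are unary.

**Definition 3 (Circumscription)** *Both logics have the first-order $L$-sentences as formulae and all $L$-structures as models.*

1. *In* predicate circumscription *of $P\in L$, we have $N\preceq M$ if $P^N\subseteq P^M$ and the two structures agree on the domain and on all other symbols.*
2. *In* domain circumscription, *we have $N\preceq M$ if $N$ is a substructure of $M$.*

*A symbol of $L$ is* spare *for a sentence if it does not occur in the sentence and, in predicate circumscription, is not $P$.*

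Premises and conclusions range over all $L$-sentences. So whether $\varphi$ respects monotonicity may depend on $L$, whereas its persistence does not. Persistence is described by two classical theorems (see Engelfriet, 1998, Theorem 20 and Proposition 32).

**Theorem 4 (Lyndon; Łoś–Tarski)** *Up to logical equivalence, the downward (upward) persistent sentences of predicate circumscription are those negative (positive) in $P$. Those of domain circumscription are the universal (existential) sentences.*

We will use three elementary observations. First, a finite structure $M$ is described up to isomorphism by a sentence $\delta_M$. By counting, $M$ is a minimal model of $\delta_M$ in both logics.

Second, call a structure *shrinkable* if it is isomorphic to a strictly smaller one. Such a structure is not a minimal model of any sentence. This is a version of the fact that minimal interpretations are *reversible* (Kurilić & Morača, 2018, Theorem 3.1).

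Third, a symbol of arity greater than two can serve as a binary symbol, by letting it hold only of tuples $(x,y,\dots,y)$. We do this without further mention.

## 3. Respecting Monotonicity

### 3.1 Arbitrary Preferential Logics

We first give a criterion that needs no assumption on expressiveness.

**Definition 5 (Safe models, exposing formulae)** *A model $m$ is* safe *for $\varphi$ if every $n\preceq m$ satisfies $\varphi$. A formula $\gamma$* exposes *$\varphi$ if $\gamma\models\varphi$, $\gamma$ has a minimal model, and no model of $\gamma$ is safe for $\varphi$.*

Downward persistence says that all models of $\varphi$ are safe. Respecting monotonicity says that sufficiently many are.

**Proposition 6** *A formula $\varphi$ respects monotonicity if and only if the following holds for all $\beta$ and all $\gamma\models\varphi$: if some minimal model of $\gamma$ satisfies $\beta$, then some minimal model of $\gamma$ satisfies $\beta$ and is safe for $\varphi$.*

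**Proof:** Assume the condition, and let $\alpha\models_\preceq\beta$. If a minimal model of $\alpha\wedge\varphi$ satisfied $\neg\beta$, a safe one would do so too. A safe minimal model of $\alpha\wedge\varphi$ is minimal for $\alpha$, so this is impossible.

Conversely, let $\varphi$ respect monotonicity, and let some minimal model of $\gamma$ satisfy $\beta$. Put $\alpha=\gamma\vee\neg\varphi$, so that $\alpha\wedge\varphi$ is equivalent to $\gamma$. Then $\alpha\wedge\varphi\not\models_\preceq\neg(\beta\wedge\varphi)$, and hence some minimal model $m$ of $\alpha$ satisfies $\beta\wedge\varphi$. This $m$ satisfies $\gamma$, and no strictly smaller model satisfies $\gamma$ or $\neg\varphi$. So $m$ is minimal for $\gamma$ and safe. □

Two special cases will be used repeatedly.

**Proposition 7**

1. *If some formula exposes $\varphi$, then $\varphi$ does not respect monotonicity and $\neg\varphi$ is not conservative.*
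2. *If no model of $\varphi$ is a minimal model of any formula, then $\varphi$ respects monotonicity.*

**Proof:** Let $\gamma$ expose $\varphi$, and put $\alpha=\gamma\vee\neg\varphi$. Every model of $\gamma$ is strictly above a model of $\neg\varphi$, so $\alpha\models_\preceq\neg\varphi$. But $\alpha\wedge\varphi$ is equivalent to $\gamma$, which has a minimal model, so $\alpha\wedge\varphi\not\models_\preceq\neg\varphi$. In the second item, $\alpha\wedge\varphi$ never has a minimal model, so it entails everything. □

Engelfriet's theorem is an instance of the first item: if $m\models\varphi$ and $m$ is not safe, then $\varphi\wedge\varphi^m$ exposes $\varphi$. The second item is the mechanism behind Herre's example.

Respecting monotonicity depends only on the entailment relation, while persistence depends on the models used to represent it. We now show that some representation always makes the two coincide. We use copies of worlds, as in Schlechta (1992), and in the smooth case a variant of the canonical model of Kraus, Lehmann, and Magidor (1990). The new point is that the order can be restricted so as to preserve all formulae that respect monotonicity at once.

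**Theorem 8 (Change of models)** *For every preferential logic there is another with the same language, the same classical consequence and the same preferential entailment, in which a formula respects monotonicity if and only if it is downward persistent. If the first logic is smooth, the second can be chosen smooth.*

**Proof:** All entailment symbols refer to the given logic. A *world* is a maximal finitely satisfiable set of formulae. Let $W(\alpha)$ be the set of worlds that contain every preferential consequence of $\alpha$. Then $\alpha\models_\preceq\beta$ if and only if $\beta$ belongs to every world in $W(\alpha)$. We have:

(1) If $\gamma\models\alpha$, $u\in W(\alpha)$ and $\gamma\in u$, then $u\in W(\gamma)$.

(2) If $\varphi$ respects monotonicity, then $W(\alpha\wedge\varphi)\subseteq W(\alpha)$.

For (1), a minimal model of $\alpha$ that satisfies $\gamma$ is minimal for $\gamma$, so $\gamma\models_\preceq\beta$ implies $\alpha\models_\preceq\gamma\to\beta$. Statement (2) is immediate.

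Let $R_u$ be the set of formulae in $u$ that respect monotonicity. It contains $\top$ and is closed under conjunction. Write $v\trianglelefteq u$ if $R_u\subseteq v$. This relation is reflexive and transitive.

Each new model will be a pair whose first component is a world, and it will satisfy exactly the formulae of that world. A model with world $v$ will be placed below one with world $u$ only if $v\trianglelefteq u$. Formulae that respect monotonicity thus become downward persistent. It remains to preserve satisfiability and to make the worlds of the new minimal models of $\alpha$ exactly $W(\alpha)$.

*The general case.* Take as models the pairs $(u,\gamma)$ with $u\in W(\gamma)$, and the pairs $(v,i)$ with $v$ any world and $i\in\mathbf N$. The strict order is given by

$$(v,j)\prec(v,i)\ \text{ if } j>i,\qquad\quad (v,i)\prec(u,\gamma)\ \text{ if } v\trianglelefteq u \text{ and }\gamma\notin v .$$

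Every world occurs, so satisfiability is unchanged. No pair $(v,i)$ is minimal for any formula. If $u\in W(\alpha)$, then $(u,\alpha)$ is minimal for $\alpha$.

Conversely, let $(u,\gamma)$ be minimal for $\alpha$. Then no world contains $R_u\cup\{\alpha,\neg\gamma\}$, so $\alpha\wedge\varphi\models\gamma$ for some $\varphi\in R_u$. By (1) and (2), $u\in W(\alpha\wedge\varphi)\subseteq W(\alpha)$.

*The smooth case.* Take only the pairs $(u,\gamma)$ with $u\in W(\gamma)$, and put

$$(v,\delta)\prec(u,\gamma)\ \text{ if }\ \gamma\models\delta,\ \ \gamma\notin v\ \text{ and }\ v\trianglelefteq u .$$

This is irreflexive and transitive. Again $(u,\alpha)$ is minimal for $\alpha$ whenever $u\in W(\alpha)$. By smoothness, $W(\alpha)\ne\emptyset$ for satisfiable $\alpha$, so satisfiability is unchanged. Now let $(u,\gamma)$ satisfy $\alpha$.

Suppose first that some $v\in W(\alpha\vee\gamma)$ has $v\trianglelefteq u$ and $\gamma\notin v$. Then $(v,\alpha\vee\gamma)$ satisfies $\alpha$ and is strictly below $(u,\gamma)$. It is minimal for $\alpha$, since everything strictly below it falsifies $\alpha\vee\gamma$.

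Otherwise, the preferential consequences of $\alpha\vee\gamma$ together with $R_u\cup\{\neg\gamma\}$ are not finitely satisfiable. So $\alpha\vee\gamma\models_\preceq\varphi\to\gamma$ for some $\varphi\in R_u$. Put $\eta=(\alpha\vee\gamma)\wedge\varphi$. As $\varphi$ respects monotonicity, $\eta\models_\preceq\gamma$. We claim:

(3) If $\gamma\models\delta$, $v\in W(\delta)$ and $\alpha\wedge\varphi\in v$, then $v\in W(\eta)$.

Indeed, let $m$ be a minimal model of $\delta\wedge\varphi$ in the given logic, with $m\models\alpha$. Then $m\models\eta$, so there is a minimal model $n\preceq m$ of $\eta$. It satisfies $\gamma\wedge\varphi$, hence $\delta\wedge\varphi$, and so $n=m$. Thus $\eta\models_\preceq\beta$ implies $\delta\wedge\varphi\models_\preceq\alpha\to\beta$. Since $v\in W(\delta\wedge\varphi)$ by (1), claim (3) follows.

Taking $v=u$ and $\delta=\gamma$ gives $u\in W(\eta)$. Then $u\in W(\alpha\vee\gamma)$ by (2), and $u\in W(\alpha)$ by (1). Moreover, $(u,\gamma)$ is minimal for $\alpha$. For if $(v,\delta)\prec(u,\gamma)$ satisfied $\alpha$, then (3) would give $v\in W(\eta)$ and hence $\gamma\in v$, a contradiction.

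The two cases show that the new logic is smooth and that every minimal model of $\alpha$ has its world in $W(\alpha)$. □

### 3.2 Circumscription with a Spare Symbol

For circumscription we would like to keep the usual models, because Theorem 4 describes persistence for them. An infinite structure cannot be described by a sentence, but we do not need to describe it. It is enough to make it minimal and to define a smaller structure inside it. One spare symbol can do both.

**Lemma 9** *For any relations $X_1,\dots,X_r$ on a countably infinite set $D$, there is a binary relation $R$ on $D$ such that each $X_j$ is definable without parameters in $(D,R)$.*

**Proof:** Identify $D$ with the hereditarily finite sets. Let $Z=\{\langle j,\bar a\rangle : j\le r,\ \bar a\in X_j\}$, and let $R$ be membership together with a loop at each element of $Z$. Then $x\in y$ is defined by $Rxy\wedge x\neq y$, and $Z$ by $Rxx$. Tuples and each number $j$ are definable from membership. □

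**Theorem 10 (Spare symbols)** *Let $\varphi$ be a sentence of predicate or domain circumscription over $L$, and assume one of the following:*

*(a) some symbol of arity at least two is spare for $\varphi$;*

*(b) $L$ is monadic;*

*(c) the logic is predicate circumscription, $P$ is unary, and two unary symbols are spare for $\varphi$.*

*If $\varphi$ is not downward persistent, then some sentence exposes it. Hence $\varphi$ respects monotonicity if and only if it is downward persistent.*

**Proof:** Let $N\preceq M$ with $M\models\varphi$ and $N\not\models\varphi$. This is a first-order property of $M$ expanded by a predicate for $P^N$, or for the domain of $N$. By the Löwenheim–Skolem theorem we may take $M$ countable. In case (b) we may take it finite, since monadic logic with equality has the finite model property. If $M$ is finite, $\delta_M$ exposes $\varphi$. So let $M$ be countably infinite. Spare symbols can be reinterpreted without affecting $\varphi$.

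*Predicate circumscription.* Reinterpret the spare symbols so that $P^M$ and $P^N$ are defined by formulae $\mu(\bar x)$ and $\nu(\bar x)$ not containing $P$. This is possible by Lemma 9 in case (a), and directly in case (c). Let $\varphi[\nu/P]$ be the result of substituting $\nu$ for $P$, and put

$$\gamma=\varphi\wedge\forall\bar x\,(P\bar x\leftrightarrow\mu(\bar x))\wedge\forall\bar x\,(\nu(\bar x)\to\mu(\bar x))\wedge\neg\varphi[\nu/P].$$

Then $M\models\gamma$, and $M$ is minimal because $\gamma$ determines $P$ from the other symbols. In any model of $\gamma$, shrinking $P$ to the extension of $\nu$ falsifies $\varphi$. So $\gamma$ exposes $\varphi$.

*Domain circumscription.* Let the domain of $M$ be $\mathbf N$, and interpret the spare symbol as

$$R=\{(i,i+1):i\in\mathbf N\}\cup\{(0,2)\}\cup\{(i,i):i\in dom(N)\}.$$

Let $\rho$ say that every element has an $R$-successor other than itself, and that some element has two such successors. Then $M\models\rho$. A substructure satisfying $\rho$ contains $0,1,2$ and is closed under $i\mapsto i+1$, so it equals $M$.

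Let $\varphi'$ be $\varphi$ with its quantifiers restricted to $\{x:Rxx\}$, and put $\gamma=\varphi\wedge\rho\wedge\exists x\,Rxx\wedge\neg\varphi'$. Then $M$ is a minimal model of $\gamma$. In every model of $\gamma$, the elements with a loop form a substructure falsifying $\varphi$. So $\gamma$ exposes $\varphi$.

The last assertion follows from Proposition 7. □

Outside case (c), unary spare symbols are in general not enough.

**Proposition 11** *In domain circumscription, and in predicate circumscription of any $P$ of arity at least two, there is a sentence that is not downward persistent but respects monotonicity in every signature obtained by adding unary symbols to its own.*

**Proof:** The added symbols amount to a colouring with finitely many colours. A finitely coloured dense order has an open interval in which every colour that occurs is dense: take an interval with as few colours as possible.

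For domain circumscription we use Herre's sentence, which says that $<$ is a dense linear order without endpoints. It fails in one-element substructures. An uncountable coloured model has a proper elementary substructure. In a countable one, deleting a point from an interval as above gives an isomorphic structure, by the usual back-and-forth argument. So Proposition 7(2) applies.

For predicate circumscription, let $\varphi$ say that the domain is split into a set $A$ and its complement $B$, that $<$ is contained in $B^2$ and orders $B$ densely without endpoints, and that

$$P=\{(a,b)\in A\times B: b\le f(a)\}\quad\text{for some bijection } f:A\to B .$$

This is first-order, since $f(a)$ is the greatest $b$ with $Pab$. The sentence is satisfiable, and emptying $P$ falsifies it.

In a coloured model, give each $b\in B$ the colour of $f^{-1}(b)$. Some colour is dense in an interval, so there is a strictly increasing sequence $(b_i)_{i\in\mathbf Z}$ for which all $f^{-1}(b_i)$ have the same colour. Let $\pi$ send $f^{-1}(b_i)$ to $f^{-1}(b_{i+1})$ and fix all other elements. Then $\pi$ preserves all symbols except $P$, and maps $P$ onto a proper subset of itself. So every model of $\varphi$ is shrinkable, and Proposition 7(2) applies again. □

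### 3.3 A Counterexample with Minimal Models

Proposition 11 already answers Engelfriet's question negatively. Its examples, like Herre's, behave as $\bot$ when added to a premise. One might therefore hope that every sentence respecting monotonicity behaves as some downward persistent sentence. We show that this also fails.

The example adapts the three-phase construction by which Kuperberg (2021) refuted Lyndon's theorem on finite words. Kuperberg and Moreau (2024) obtained that refutation with a single unary predicate. Our contribution is the proof that such a sentence can respect monotonicity over all structures, including infinite ones.

Let $L=\{<,P\}$ with $P$ unary. We read a linearly ordered structure as a possibly infinite word, with letter $1$ on $P$ and $0$ elsewhere. For a finite word $y$ and a linear order $D$, let $y^D$ consist of $D$ consecutive copies of $y$. Call $D$ *discrete* if it is finite, or has both endpoints and every element has an immediate neighbour on each side on which there are elements. An infinite discrete order consists of a copy of $\omega$, an ordered family of copies of $\mathbf Z$, and a copy of the reverse order $\omega^*$.

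Write $\equiv_k$ for agreement on sentences of quantifier rank at most $k$. We use three standard consequences of Ehrenfeucht–Fraïssé games (see Rosenstein, 1982). Over a finite alphabet, $\equiv_k$ has finitely many classes. It is compatible with concatenation. Finally, $y^D\equiv_k y^n$ whenever $D$ is infinite and discrete and $n\geq2^k$.

**Lemma 12** *Let $w$ be a finite word without the factor $111$. The positions of its zeros meet all three residue classes modulo $3$ if and only if $w$ has a factor $u(011)^n u0$ with $u\in\{0,01\}$ and $n\ge0$.*

**Proof:** Successive zeros are at distance $1$, $2$ or $3$, which changes the residue by $+1$, $-1$ or $0$. If the non-zero changes alternate in sign, at most two residues occur. If two successive non-zero changes are equal, all three occur. The stated factors are exactly the occurrences of the latter situation. □

**Theorem 13** *In predicate circumscription over $\{<,P\}$ with $P$ unary, there is a sentence $\varphi$ that respects monotonicity, although no downward persistent sentence has the same finite models as $\varphi$.*

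**Proof:** Let $\varphi$ say that $<$ is a linear order, that no three consecutive elements are in $P$, and that some interval has the form

$$u\,(011)^D\,u\,0\qquad\text{with } u\in\{0,01\}\text{ and } D\text{ discrete, possibly empty.}$$

Call such an interval a *witness*. Its existence is first-order: every element of the middle part must lie in a consecutive triple $011$ of that part, and these triples must be discretely ordered.

A model of $\varphi$ with a finite witness is safe. Indeed, shrinking $P$ creates no factor $111$, and the zeros of the old witness still meet all three residue classes. By Lemma 12 that interval still contains a witness.

We verify the criterion of Proposition 6. Let $\gamma\models\varphi$, and let $M$ be a minimal model of $\gamma$ satisfying $\beta$. We may assume that $M$ has a witness with $D$ infinite. Let $k\ge1$ bound the quantifier ranks of $\gamma$ and $\beta$. Choose $n\ge2^k$ at least as large as the number of $\equiv_k$-classes of words over three letters. Obtain $M'$ by replacing the part $(011)^D$ of the witness with $(011)^n$. Then $M'\equiv_k M$, so $M'\models\gamma\wedge\beta$. It has a finite witness and is therefore safe. It remains to show that $M'$ is minimal for $\gamma$.

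Suppose $N'\prec M'$ and $N'\models\gamma$. Superimpose $M'$ and $N'$ as two layers of one word, over the letters $(0,0),(1,0),(1,1)$. Write this word as $xwz$, where $w$ consists of the $n$ inserted blocks. Among the $n+1$ prefixes of $w$ made of whole blocks, two are $\equiv_k$-equivalent. So $w=pys$, where $y$ is a non-empty sequence of blocks and $p\equiv_k py$. Consequently

$$xwz\;\equiv_k\;x\,p\,y^{2^k}s\,z\;\equiv_k\;x\,p\,y^{D}s\,z .$$

The first layer of the last word is isomorphic to $M$. This is because the order type of $D$ does not change when each point is replaced by a fixed positive finite number of points and finitely many points are added at the ends. The second layer is contained in the first. By $\equiv_k$-equivalence it differs from the first and satisfies $\gamma$. This contradicts the minimality of $M$. So $\varphi$ respects monotonicity.

For the second claim, take $D=\omega+\omega^*$ and

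$$M=0\,(011)^D\,00,\qquad N=(001)^D\,00 .$$

Both have order type $\omega+\omega^*$. Aligning the $\omega$-parts from the left and the $\omega^*$-parts from the right gives $N\prec M$. For each $k$ and all large $n$, we have $M\equiv_k0(011)^n00$ and $N\equiv_k(001)^n00$. The first of these finite words satisfies $\varphi$. The second does not, by Lemma 12. So any sentence with the same finite models as $\varphi$ is true in $M$ and false in $N$. □

For finite $M$, we have $\delta_M\wedge\psi\models_\preceq\bot$ exactly when $M\not\models\psi$. Hence no downward persistent sentence has the same effect as this $\varphi$ on all premises.

### 3.4 Predicate Circumscription in an Arbitrary Signature

We now show that, in a non-monadic signature, no enumerable class can take the place of the negative sentences.

Schlipf (1986) showed that the existence of minimal models is highly undecidable, and can depend on the continuum hypothesis. Our problem has an additional difficulty. Even if $\varphi$ has no minimal model, $\alpha\wedge\varphi$ may have one, so we must control all $\alpha$ at once. We do this by making the smaller structures isomorphic to the larger ones.

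We use a standard reduction going back to Hintikka (1955); see also Väänänen (2001). Consider a structure with domain $W$, a unary relation $U$ and a binary relation $E$, and put $[v]=\{u\in U:Euv\}$. Call the structure *full* if every subset of $U$ equals $[v]$ for some $v\in W$. From a second-order sentence $\sigma$ one can compute a relational first-order sentence $\theta$, implying $U\neq\emptyset$, such that

$$\sigma\text{ is valid}\iff\theta\text{ has no full model.}$$

To obtain $\theta$, let $U$ represent all tuples, up to the arity needed, from a set on which $\neg\sigma$ is evaluated. Then replace each second-order quantifier by a quantifier over the sets $[v]$.

Fullness has a convenient reformulation. Call pairs $(v,u),(v',u')\in W\times U$ *compatible* if $u\ne u'$ or $(u\in[v]\Leftrightarrow u\in[v'])$. A *diagonal* is a map $s:W\to U$ such that any two pairs $(v,s(v))$ are compatible. A diagonal exists exactly when the structure is not full. If $X\subseteq U$ differs from every $[v]$, choose $s(v)$ in the symmetric difference of $X$ and $[v]$. Conversely, if $s$ is a diagonal, then $\{s(v):s(v)\notin[v]\}$ differs from each $[v]$ at $s(v)$.

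In the next lemma three symbols are minimized together. Thus $N\preceq M$ means that each of the three is interpreted in $N$ by a subset of its interpretation in $M$, and that everything else is the same.

**Lemma 14** *From $\sigma$ one can compute a relational first-order sentence $\chi$, with minimized symbols $F,S,T$ and implying $F\ne\emptyset$, such that:*

1. *if $\sigma$ is valid, then every model of $\chi$ is shrinkable;*
2. *if $\sigma$ is not valid, then $\chi$ has a minimal model.*

**Proof:** The sentence $\chi$ says that fixed predicates partition the domain into $W$, $I$ and $A$, with the following fixed structure and no other. The set $W$ carries a model of $\theta$ and a distinguished element $u_0\in U$. The set $I$ carries a linear order in which every $i$ has immediate neighbours $i-1$ and $i+1$, and a distinguished element $0$. There is also a function $c:A\to W$, represented by its graph.

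Further, $\chi$ says that there are maps $\ell:A\to I$ and $e:A\to U$ such that $a\mapsto(\ell(a),c(a),e(a))$ is a bijection from $A$ onto $I\times W\times U$, and that $F\subseteq A\times I\times U$ and $S,T\subseteq A^2$ are as follows:

- $F(a,i,u)$ holds if and only if $i<\ell(a)$, or $i=\ell(a)$ and $u=e(a)$.
- $S(a,b)$ holds if and only if $\ell(b)=\ell(a)+1$.
- $T(a,b)$ holds if and only if either $\ell(a)=\ell(b)<0$ and $e(a)=e(b)=u_0$, or $\ell(a)=\ell(b)\ge0$ and $(c(a),e(a))$ is compatible with $(c(b),e(b))$.

This is first-order, since $(\ell(a),e(a))$ is the unique pair $(i,u)$ satisfying $F(a,i,u)$ with $i$ greatest. Any two models of $\chi$ with the same fixed part are isomorphic: match the elements of $A$ that have the same three coordinates, and use the identity on $W$ and $I$.

Suppose $\sigma$ is valid and $M\models\chi$. Its $W$-part is not full, so it has a diagonal $s$. Let $t_v$ be the permutation of $U$ that exchanges $u_0$ and $s(v)$. Define

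$$\ell'(a)=\ell(a)-1,\qquad e'(a)=\begin{cases}t_{c(a)}(e(a))&\text{if }\ell(a)=0,\\ e(a)&\text{otherwise.}\end{cases}$$

These maps again give a bijection onto $I\times W\times U$. They therefore determine an isomorphic model with relations $F',S',T'$. We have $F'\subsetneq F$ and $S'=S$.

Let $T'(a,b)$ hold, so that $\ell(a)=\ell(b)$. If $\ell(a)\ne0$, the conditions for $T'(a,b)$ and $T(a,b)$ are the same. If $\ell(a)=0$, then $e'(a)=e'(b)=u_0$, so $e(a)=s(c(a))$ and $e(b)=s(c(b))$. Then $T(a,b)$ holds because $s$ is a diagonal. Thus $T'\subseteq T$, and $M$ is shrinkable.

Suppose $\sigma$ is not valid. Let $M$ be a model of $\chi$ with $I=\mathbf Z$ and a full $W$-part. Let $N\preceq M$ be a model of $\chi$, with maps $\ell',e'$ and relations $F',S',T'$.

Since $S'\subseteq S$, the equation $\ell'(b)=\ell'(a)+1$ implies $\ell(b)=\ell(a)+1$. Two elements with the same value of $\ell'$ have a common $S'$-successor, and so have the same value of $\ell$. It follows that $\ell=\ell'+d$ for a constant $d$. Applying $F'\subseteq F$ to the triples $(a,\ell'(a),e'(a))$ shows that $d\ge0$, and that $e'=e$ if $d=0$.

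Assume $d>0$. For $v\in W$, let $a_v$ be the element with coordinates $(-1,v,u_0)$ in $N$. For all $v,v'$ we have $T'(a_v,a_{v'})$, and hence $T(a_v,a_{v'})$. As $\ell(a_v)=d-1\ge0$, the map $v\mapsto e(a_v)$ is a diagonal, contradicting fullness. So $d=0$ and $N=M$. □

**Theorem 15 (Second-order hardness)** *Let $L$ be non-monadic and $P\in L$. From a second-order sentence $\sigma$ one can compute an $L$-sentence $\varphi_\sigma$ that respects monotonicity in predicate circumscription of $P$ over $L$ if and only if $\sigma$ is valid.*

**Proof:** We translate $\chi$ into an $L$-sentence $\varphi_\sigma$ that implies $P\neq\emptyset$ and retains properties 1 and 2 of Lemma 14. This suffices. If $\sigma$ is valid, Proposition 7(2) applies. Otherwise $\varphi_\sigma$ exposes itself, since it has a minimal model and emptying $P$ falsifies it.

Symbols of $L$ not used below are required by $\varphi_\sigma$ to be empty.

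*Case 1: $P$ is unary.* Then a fixed binary symbol $G$ is available. To the symbols $X$ of $\chi$, of arities $r_X$, assign pairwise distinct numbers $n_X\ge r_X$. The *code* of a structure $M$ is a directed graph $G$ whose vertices are the elements of $M$ together with disjoint new paths. There is one path for $(X,\bar a)$ whenever $X$ is fixed and $\bar a\in X^M$, and whenever $X$ is minimized and $\bar a$ is any $r_X$-tuple from $M$. This path is $t_1\to\dots\to t_{n_X}$, with additional edges $t_j\to a_{\min(j,r_X)}$. The predicate $P$ holds exactly of the first vertices of the paths for $(X,\bar a)$ with $X$ minimized and $\bar a\in X^M$.

The elements of $M$ are the vertices without outgoing edges, and the paths have prescribed finite lengths. So $M$ is definable in its code. We can therefore write a first-order sentence $\varphi_\sigma$ whose models are, up to isomorphism, the codes of models of $\chi$.

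The fixed part of $M$ determines $G$ and is determined by it. For a given $G$, the admissible values of $P$ correspond bijectively to the interpretations of $F,S,T$, and this correspondence preserves inclusion in both directions. Isomorphic structures have isomorphic codes. Hence the code of a shrinkable model is shrinkable, and the code of a minimal model is minimal. Since $F\ne\emptyset$, also $P\ne\emptyset$.

*Case 2: $P$ has arity at least two.* Start with a code $(V,G,Q)$ from Case 1, writing $Q$ for its unary minimized predicate. Note that $G$ has no loops. Take as domain two copies $x^0,x^1$ of each $x\in V$ and one more element $*$. Let $P$ consist of:

- $(*,*)$, and the pairs $(*,x^0)$, $(x^1,*)$ and $(x^0,x^1)$ for all $x\in V$;
- for distinct $x,y$, the pair $(x^0,y^0)$ if $Gxy$ holds, and the pair $(x^1,y^1)$ if it does not;
- $(x^1,x^0)$ for all $x\in Q$.

The element $*$ is definable as the only loop. From it we can define the two copies, the matching between them, $G$ and $Q$. So the structures obtained in this way are again, up to isomorphism, the models of a computable sentence $\varphi_\sigma$.

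Suppose one such structure lies below another. They have the same loop $*$. They have the same two copies, because each other element has exactly one edge to or from $*$. They have the same matching, because one bijection between the copies is contained in the other. They have the same $G$, because both $G$ and its complement can only shrink. Thus only $Q$ can decrease. Conversely, decreasing $Q$ decreases $P$, and isomorphisms lift to the new structures. So minimality and shrinkability are again preserved. □

**Corollary 16** *In predicate circumscription over $L$, the sentences that respect monotonicity coincide with the downward persistent ones if and only if $L$ is monadic. If $L$ is not monadic, they are not the closure under logical equivalence of any recursively enumerable class, nor of any class definable in second-order arithmetic.*

**Proof:** The monadic case is Theorem 10(b). Let $L$ be non-monadic. Truth in second-order arithmetic reduces to second-order validity, because the natural numbers have a categorical second-order axiomatization. By Theorem 15 and Tarski's theorem on the undefinability of truth, the set of sentences respecting monotonicity is not definable in second-order arithmetic. The closure of a definable class under logical equivalence is definable. This applies in particular to the negative sentences, whose closure is the downward persistent class by Theorem 4. □

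## 4. Conservativity

Engelfriet (1998, Propositions 29 and 30) showed that the conservative formulae are the upward persistent ones in smooth logics with expressibility of preference. Circumscription over arbitrary structures need not be smooth, and his Proposition 35 gives upward persistent sentences that are not conservative. With a spare symbol, we can say exactly what else is needed.

**Theorem 17 (Conservative sentences)** *Suppose some symbol of arity at least two is spare for $\beta$.*

1. *In predicate circumscription, $\beta$ is conservative if and only if it is upward persistent and holds in every structure in which $P$ is infinite.*
2. *In domain circumscription, $\beta$ is conservative if and only if it is upward persistent and holds in every infinite structure.*

**Proof:** Assume the right-hand side, and let $\alpha\models_\preceq\beta$. Suppose $M\models\alpha\wedge\neg\beta$. Then $P^M$, respectively $M$, is finite. Only finitely many structures lie below $M$, so there is a minimal model $N\preceq M$ of $\alpha$. It satisfies $\beta$, and by upward persistence so does $M$, a contradiction. Thus $\alpha\models\beta$, and $\beta$ is conservative.

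Conversely, let $\beta$ be conservative. By Proposition 7(1), no sentence exposes $\neg\beta$. So $\beta$ is upward persistent by Theorem 10. Suppose that $M\not\models\beta$, where $P^M$, respectively $M$, is infinite. We may take $M$ countable. After reinterpreting the spare symbol $R$, we will find $\alpha$ and $\varphi$ such that $\alpha$ has no minimal model while $M$ is minimal for $\alpha\wedge\varphi$. Then $\alpha\models_\preceq\beta$ and $\alpha\wedge\varphi\not\models_\preceq\beta$, a contradiction.

*Predicate circumscription.* By Lemma 9, choose $R$ so that formulae $\mu(\bar x)$ and $\lambda(\bar x,\bar y)$ in $R$ alone define $P^M$ and an ordering of $P^M$ of type $\omega$. Let $\alpha$ say that $\lambda$ linearly orders the extension of $\mu$ with no greatest element, and that $P$ is a non-empty final segment of this order. Every such segment properly contains another, so $\alpha$ has no minimal model. Take $\varphi=\forall\bar x\,(P\bar x\leftrightarrow\mu(\bar x))$.

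*Domain circumscription.* Let the domain of $M$ be $\mathbf N$, and put

$$R=\{(i,j):j\ge i-1,\ j\ne i\}\cup\{(0,0)\}.$$

Abbreviate $Rxy\wedge\neg Ryx$ by $x\ll y$. In $M$ this means $y\ge x+2$. Let $\alpha$ say that $\ll$ is transitive and that $\forall x\exists y\,(x\ll y)$. Then $M\models\alpha$. For any element $x$ of any model of $\alpha$, the set $\{y:x\ll y\}$ is a proper substructure satisfying $\alpha$. So $\alpha$ has no minimal model.

Let $\varphi$ say that some element has a loop, and that for each $x$ there are two distinct $y$ with $Rxy\wedge Ryx$. Then $M\models\varphi$. A substructure of $M$ satisfying $\varphi$ contains $0$ and is closed under $i\mapsto i+1$, so it is $M$. □

## 5. Practical Implications

Engelfriet proposed that a theorem prover retain its conclusions whenever a new premise belongs to a syntactic class of downward persistent sentences. For circumscription over arbitrary structures, our results show how much this method can miss.

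If users may introduce new binary predicates, the negative sentences, respectively the universal ones, are complete up to logical equivalence. By Theorem 10, every other sentence destroys some conclusion of some premise, and one new predicate suffices to show this. Theorem 17 similarly identifies the conclusions that can always be kept.

If the signature is closed and non-monadic, predicate circumscription has further sentences that can always be added. By Corollary 16, no sound and effective test can recognize all of them. Each of them also stops respecting monotonicity as soon as a binary predicate is added, so a prover that exploits them must keep track of the signature.

The construction in Theorem 8 uses the class of formulae that respect monotonicity. It is a representation result and does not provide a test for that class.

## 6. Conclusions and Further Research

We have determined the finite relational signatures for which Engelfriet's equivalence holds in predicate circumscription: they are the monadic ones. In all others, respecting monotonicity is at least as hard as second-order validity. The equivalence is restored in both forms of circumscription by one spare binary symbol, and in every preferential logic with classical connectives by a change of models.

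Two questions remain. For unary $P$, two spare unary symbols suffice by Theorem 10, and Theorem 13 shows that the equivalence can fail with none. We do not know whether one suffices.

The second question concerns the exact complexity. Each statement $\alpha\models_\preceq\beta$ can be expressed as the validity of a second-order sentence. So the set of sentences respecting monotonicity is co-recursively enumerable relative to second-order validity. Together with Theorem 15, this places its Turing degree, for predicate circumscription in a non-monadic signature, between that of second-order validity and its jump. We have not determined it more precisely.

## References

Engelfriet, J. (1998). Monotonicity and persistence in preferential logics. *Journal of Artificial Intelligence Research, 8*, 1–21.

Hintikka, J. (1955). Reductions in the theory of types. *Acta Philosophica Fennica, 8*.

Kraus, S., Lehmann, D., & Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence, 44*, 167–207.

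Kuperberg, D. (2021). Positive first-order logic on words. In *Proceedings of the 36th Annual ACM/IEEE Symposium on Logic in Computer Science*.

Kuperberg, D., & Moreau, Q. (2024). Positive and monotone fragments of FO and LTL. arXiv:2406.17693.

Kurilić, M. S., & Morača, N. (2018). Reversibility of extreme relational structures. arXiv:1803.09619.

McCarthy, J. (1980). Circumscription: a form of non-monotonic reasoning. *Artificial Intelligence, 13*, 27–39.

Rosenstein, J. G. (1982). *Linear Orderings*. Academic Press.

Schlechta, K. (1992). Some results on classical preferential models. *Journal of Logic and Computation, 2*, 675–686.

Schlipf, J. S. (1986). How uncomputable is general circumscription? In *Proceedings of the First Annual IEEE Symposium on Logic in Computer Science*.

Shoham, Y. (1987). A semantical approach to nonmonotonic logics. In *Proceedings of the Second Annual IEEE Symposium on Logic in Computer Science*.

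Väänänen, J. (2001). Second-order logic and foundations of mathematics. *Bulletin of Symbolic Logic, 7*, 504–520.
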